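\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\epsilon}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\Pera}{P_{\mathrm{era}}}
\title{An erasure threshold implies an error threshold\\ for qubit stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be an additive code over an alphabet of size $q$, subject to independent symmetric errors with Bhattacharyya parameter $z$. We construct a randomized, not necessarily efficient, decoder whose residual error equals $c\in C$ with probability exactly proportional to $z^{|c|}$. It follows that, for every subcode $K$, the codeword can be recovered \emph{modulo $K$} at least as reliably as on the erasure channel with erasure probability $qz/(1+(q-1)z)$. Earlier comparisons of this kind dealt with the whole codeword.

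As an application, every family of qubit stabilizer codes with erasure threshold $\e$ has depolarizing threshold at least $3\e^2/64$ under optimal decoding with perfect syndromes. Nothing is assumed about degeneracy, distance or check weights, and the exponent $2$ is best possible. We also show that the bit-flip threshold of the toric code is at least $4.49\%$, compare errors with erasures for each single bit of a binary linear code, and prove that the $\pm J$ Ising model on an infinite, connected, locally finite graph orders somewhere on the Nishimori line if and only if bond percolation on the graph has $p_c<1$.
\end{abstract}

\section{Introduction}

We study what the performance of a code against random erasures implies about its performance against random errors.

Let $C\subseteq\F_2^n$ be a linear code with weight enumerator $w_C(z)=\sum_{c\in C}z^{|c|}$, and let $C_S$ be the subcode supported on $S\subseteq[n]$. Write $S\sim\lambda$ if $S$ contains each coordinate independently with probability $\lambda$. From his inequality for norms of noisy functions, Samorodnitsky \cite{Sam} derived
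\begin{equation}\label{eq:sam}
\log_2 w_C(z)~\le~\E_{S\sim\lambda}\dim C_S
\end{equation}
with $\lambda=z^{1/(2\ln2)}$, and later \cite{Sam2} with $\lambda=\log_2(1+z)$. The right-hand side is the entropy of a codeword after erasures. Combined with the union bound, (\ref{eq:sam}) shows that a linear code of moderately large distance which corrects a constant fraction of erasures also corrects a constant fraction of errors \cite{HSS,AHO}. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} have recently found the sharp form of this implication for binary codes.

These results concern the whole codeword. Often only its class modulo a subcode $K$ is wanted, while the codeword itself cannot be recovered. This happens when we estimate one bit of a codeword, or one spin of a spin glass. It is also the usual situation in quantum error correction, where $K$ is the stabilizer group and the phenomenon is called \emph{degeneracy}. For the toric code, both sides of (\ref{eq:sam}) are of order $n$ at every noise level, whereas the encoded information consists of two qubits. Inequalities for the whole codeword cannot detect such a small part of it. Our main result is a comparison between errors and erasures which holds modulo every subcode.

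We need some notation. Let $G=G_1\times\dots\times G_n$, where $G_i$ is an abelian group of finite order $q_i\ge2$. A \emph{code} is a subgroup $C\le G$. Let $G_S$ be the subgroup of elements supported on $S$, and let $C_S=C\cap G_S$. For $z\in[0,1]^n$, $x\in G$ and $A\subseteq G$ put
\[
z^x=\prod_{i:\,x_i\ne0}z_i,\qquad w_A(z)=\sum_{x\in A}z^x .
\]
The notation $S\sim\lambda$ extends to vectors $\lambda$ in the obvious way.

The \emph{noise} is a random $E\in G$ with independent coordinates, whose law we denote by $\mu$. It is \emph{symmetric} if $E_i$ equals $0$ with probability $a_i$ and equals each nonzero element with probability $b_i\le a_i$. With symmetric noise we associate three vectors:
\begin{equation}\label{eq:par}
\lambda_i=q_ib_i,\qquad z_i=2\sqrt{a_ib_i}+(q_i-2)b_i,\qquad \e_i=\frac{q_iz_i}{1+(q_i-1)z_i}.
\end{equation}
Here $z_i=1-(\sqrt{a_i}-\sqrt{b_i})^2$ is the Bhattacharyya parameter. A \emph{decoder} receives the syndrome, that is, the coset $E+C$, and returns an element $\widehat E$ of this coset. It may be randomized, it knows $\mu$, and its running time is not restricted. Its \emph{residual error} is $R=E-\widehat E\in C$.

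\begin{theorem}\label{thm:main}
For every code $C\le G$ and every symmetric noise there is a decoder whose residual error satisfies
\begin{equation}\label{eq:law}
\Pr\{R=c\}~=~\frac{z^c}{w_C(z)}\qquad\text{for all }c\in C.
\end{equation}
Moreover, $R$ can be coupled with $S\sim\e$ so that $R$ is always supported on $S$.
\end{theorem}

Given a subcode $K\le C$, let $\Perr$ be the minimum of $\Pr\{R\notin K\}$ over all decoders. On the erasure channel the noise is uniform on $G_S$, and $S$ is revealed. Given $S$ and the syndrome, the noise is then uniform on a coset of $C_S$. So the corresponding minimum, for erasure probabilities $\e$, is
\[
\Pera(\e)~=~\E_{S\sim\e}\left(1-\frac{|K_S|}{|C_S|}\right).
\]

\begin{theorem}\label{thm:coset}
For all codes $K\le C\le G$ and every symmetric noise,
\begin{equation}\label{eq:chain}
\Pera(\lambda)~\le~\Perr~\le~1-\frac{w_K(z)}{w_C(z)}~\le~\Pera(\e).
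\end{equation}
In addition, for every $v\in G$,
\begin{equation}\label{eq:hell}
\sum_{s\in G/K}\sqrt{\mu(s)\,\mu(s+v)}~\le~\frac{w_{K+v}(z)}{w_K(z)}~\le~\Pr_{S\sim\e}\{v\in K+G_S\}.
\end{equation}
\end{theorem}

The first inequality in (\ref{eq:chain}) is standard. The second should be compared with the union bound $\Perr\le w_C(z)-w_K(z)$. It says that the union bound remains true after division by $w_C(z)$, which is exponentially large for codes such as the toric code. For $K=\{0\}$ this is known, being the inequality between the conditional R\'enyi entropies of orders $\infty$ and $1/2$. For $K=\{0\}$ and a binary alphabet, \cite{HKMU} gives the stronger bound $\Perr\le\Pera(z)$. What is new here is that $K$ is arbitrary.

\begin{remark}
The decoder of Theorem~\ref{thm:main} begins by adding noise. This extra noise is correlated, and is chosen to multiply the probability of each syndrome by a partition function which later appears in a denominator. The other ingredients are familiar. Sampling from a power of the posterior is studied in \cite{LCV}. Lemma~\ref{lem:square} below is a discrete counterpart of the product formula for Gaussians, which is applied to lattices in \cite{RS}. The passage from weight enumerators to erasures uses the random-cluster representation and its standard comparison with product measures \cite{Gr,GJ}. This representation also appears in the matroid form of (\ref{eq:sam}) in \cite{Sam}.
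\end{remark}

\subsection{Applications}

\subsubsection{Stabilizer codes}

For a stabilizer code on $n$ qubits, $G_i=\F_2^2$ is the Pauli group modulo phases, $K$ is the stabilizer and $C$ is its normalizer. (For a subsystem code, let $K$ be the gauge group.) Depolarizing noise of rate $p\le3/4$ has $a_i=1-p$ and $b_i=p/3$. For a family of codes, the \emph{erasure threshold} $\e^*$ is the supremum of the numbers $\e$ with $\Pera(\e)\to0$. The \emph{depolarizing threshold} $p^*$ is the supremum of the numbers $p$ with $\Perr\to0$.

The first of these is a matter of linear algebra, and the second is much harder to determine. Both are known to be positive if the checks have bounded weight and the distance grows at least logarithmically \cite{KP,Got,DKP}. For topological codes, an approximate relation between erasure and bit-flip thresholds is predicted on non-rigorous grounds; see, e.g., \cite{AEBWM}. We obtain a relation which needs no assumption on the codes.

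\begin{corollary}\label{cor:stab}
For every family of qubit stabilizer or subsystem codes,
\[
\frac{3}{64}(\e^*)^2~\le~\frac{3\left(1-\sqrt{1-\e^*}\right)^2}{16-12\e^*}~\le~p^*~\le~\frac34\,\e^* .
\]
In particular, $p^*>0$ if and only if $\e^*>0$. If $\e^*=1/2$ then $p^*>0.0257$.
\end{corollary}

The quadratic loss cannot be avoided.

\begin{proposition}\label{pro:shor}
For every $0<\alpha<1/2$ there is a family of qubit stabilizer codes with $\e^*=\alpha$ and $p^*\le\alpha^2$.
\end{proposition}

At the price of a smaller constant, the noise need not be symmetric, or even Pauli.

\begin{corollary}\label{cor:general}
Let $0<\e\le1$.
\begin{enumerate}
\item Let $K\le C\le G$, with all $q_i\le q$. For any noise with independent coordinates and $\Pr\{E_i\ne0\}\le\e^2/(5q^2)$, we have $\Perr\le\Pera(\e)$.
\item Let a qubit stabilizer code be subject to a product $\mathcal N_1\otimes\dots\otimes\mathcal N_n$ of single-qubit channels with $\frac12\|\mathcal N_i-\mathrm{id}\|_\diamond\le\e^2/80$. Then some recovery operation, depending on these channels, has entanglement fidelity at least $1-\Pera(\e)$.
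\end{enumerate}
\end{corollary}

The first claim also covers faulty syndrome measurements. In a fixed Clifford circuit, let $G_i$ be the group of Pauli faults at location $i$. Let $C$ consist of the fault patterns which trigger no detector, and $K$ of those among them which have no logical effect. If the locations involve at most two qubits, then $q\le16$. Hence a family of such circuits which tolerates heralded, fully depolarizing faults at a constant rate also tolerates independent unheralded Pauli faults at a constant rate. In both cases the decoder sees all the detector outcomes.

\subsubsection{The toric code}

Let $G_i=\F_2$ be indexed by the edges of the $L\times L$ torus, let $C$ be the cycle space, and let $K$ be spanned by the faces. The ratio in (\ref{eq:chain}) now refers to the Ising model without disorder, whose critical point is known.

\begin{corollary}\label{cor:toric}
Let each edge be flipped independently with probability
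\[
p~<~\frac{1-\sqrt{2\sqrt2-2}}{2}~=~0.0449\ldots
\]
With perfect syndromes, the toric code has $\Perr\le e^{-\Omega(L)}$.
\end{corollary}

The best earlier bound known to us is about $3.7\%$, and comes from counting self-avoiding walks \cite{DKLP}. The numerical value of the threshold is about $10.9\%$.

\subsubsection{Single bits of a linear code}

For a binary-input channel $W$, let $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. It is asked in \cite{HKMU} whether each bit of a linear code has no more conditional entropy on a symmetric channel $W$ than on the erasure channel with erasure probability $Z(W)$. We prove this with an erasure probability which is larger by a factor of at most $2$.

\begin{corollary}\label{cor:bit}
Let $X$ be uniform on a binary linear code $C$, and let $u:C\to\F_2$ be linear and nonzero. Let $Y$ be the output of a binary-input memoryless symmetric channel $W$ on input $X$, and let $W_u$ be the channel from $u(X)$ to $Y$. Then, with $\e=2Z(W)/(1+Z(W))$,
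\[
H\big(u(X)\mid Y\big)~\le~Z(W_u)~\le~\Pr_{S\sim\e}\big\{u(X)\text{ is not determined by }X_{[n]\setminus S}\big\}.
\]
\end{corollary}

The right-hand side is the conditional entropy of $u(X)$ on the erasure channel. For the repetition code, $Z(W_u)=Z(W)^n$ and the right-hand side is $\e^n$, so $\e$ cannot be taken smaller than $Z(W)$. We have not been able to decide whether $\e=Z(W)$ suffices, and so the question of \cite{HKMU} in its exact form remains open.

\subsubsection{Ising models on the Nishimori line}

Let $V$ be a finite set and let $B_1,\dots,B_n\subseteq V$. For $\sigma\in\{\pm1\}^V$ write $\sigma_A=\prod_{j\in A}\sigma_j$. Let $\langle\cdot\rangle_{\beta,J}$ denote the average with weights $\exp(\beta\sum_iJ_i\sigma_{B_i})$, and let $\langle\cdot\rangle_\beta$ denote the ferromagnetic case $J\equiv1$. On the \emph{Nishimori line} \cite{Nish}, the signs $J_i$ are independent and equal $-1$ with probability $1/(1+e^{2\beta})$. Let $\theta_A(r)$ be the probability that $A$ is a sum modulo $2$ of some of the sets $B_i$, $i\in T$, where $T\sim r$. If the $B_i$ are the edges of a graph and $|A|=2$, this is a connection probability in bond percolation.

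\begin{corollary}\label{cor:nish}
On the Nishimori line, for every $\beta>0$ and every $A\subseteq V$,
\[
\max\Big\{\langle\sigma_A\rangle_{\frac12\ln\cosh\beta},~~\theta_A\big(\tanh^2(\beta/2)\big)\Big\}~\le~\E_J\langle\sigma_A\rangle_{\beta,J}~\le~\theta_A(\tanh\beta).
\]
\end{corollary}

The upper bound is not new. For two spins on a graph it holds even with $\tanh^2\beta$, by the information-percolation bound of \cite{AB,PW}. The lower bound is a converse to that result, valid on every graph, in which only $\beta$ is halved.

Consider an infinite, connected, locally finite graph with a root $o$. We say that it is \emph{ordered at $\beta$} if $\inf_\Lambda\E_J\langle\sigma_o\rangle^+_{\Lambda,\beta,J}>0$ on the Nishimori line. Here $\Lambda$ runs over finite vertex sets containing $o$, and the spins outside $\Lambda$ are fixed to $+1$.

\begin{corollary}\label{cor:graphs}
Such a graph is ordered at some finite $\beta$ if and only if its critical probability for bond percolation satisfies $p_c<1$. More precisely, it is ordered if $\tanh^2(\beta/2)>p_c$, and it is not ordered if $\tanh\beta<p_c$.
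\end{corollary}

Order was known on $\Z^d$, $d\ge2$ \cite{HM,AMMSS}. It also follows from the Peierls argument if the number of minimal cutsets grows at most exponentially, which by \cite{EST} is the case for graphs that percolate uniformly. Corollary~\ref{cor:graphs} needs no uniformity.

Section~\ref{sec:main} contains the proofs of the two theorems. The applications are proved in Section~\ref{sec:rest}.

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:coset}}\label{sec:main}

Let $\varphi=\sqrt\mu$. The first lemma says that a product of two shifts of $\varphi$ can be obtained from $\mu$ by adding independent noise.

\begin{lemma}\label{lem:square}
For every $d\in G$ there is a probability distribution $\kappa_d$ on $G$ such that
\begin{equation}\label{eq:square}
\varphi(x)\,\varphi(x-d)~=~z^d\cdot(\mu*\kappa_d)(x)\qquad\text{for all }x\in G.
\end{equation}
In particular, $\sum_x\varphi(x)\varphi(x-d)=z^d$.
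\end{lemma}

\begin{proof}
We will take $\kappa_d$ to be a product distribution, so it is enough to treat $n=1$. For $d=0$ take the point mass at $0$. Let $d\ne0$. If $b=0$, both sides vanish. If $a=b$, then $z=1$ and both sides are identically $1/q$. In these two cases any $\kappa_d$ will do.

Let $0<b<a$. The function $\varphi(x)\varphi(x-d)$ equals $\sqrt{ab}$ at $0$ and at $d$, and equals $b$ elsewhere. Its sum is $z\le1$. Therefore $h(x)=\varphi(x)\varphi(x-d)/z$ is a probability distribution with $h\ge b$. Put $\kappa_d=(h-b)/(a-b)$. This function is nonnegative, and its sum is $(1-qb)/(a-b)=1$. Finally, $\mu*\kappa_d=b+(a-b)\kappa_d=h$.
\end{proof}

The second lemma is the random-cluster representation. Let $\pi(T)$ be the probability of the set $T$ under $T\sim z$. Since $z^x=\Pr_{T\sim z}\{x\in G_T\}$, every $A\subseteq G$ satisfies
\begin{equation}\label{eq:fk}
w_A(z)~=~\sum_{T\subseteq[n]}\pi(T)\,|A\cap G_T|.
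\end{equation}
Hence for each code $C$ we may define a random set $F=F(C)$ by $\Pr\{F=T\}=\pi(T)|C_T|/w_C(z)$.

\begin{lemma}\label{lem:fk}
A uniformly random element of $C_F$ has the law (\ref{eq:law}). The set $F$ can be coupled with $S\sim\e$ so that $F\subseteq S$.
\end{lemma}

\begin{proof}
The probability of obtaining $c\in C$ is $\sum_{T:\,c\in G_T}\pi(T)/w_C(z)=z^c/w_C(z)$.

Next, let $i\notin T$ and put $r=|C_{T\cup\{i\}}|/|C_T|$. The group $C_T$ is the kernel of the projection of $C_{T\cup\{i\}}$ to $G_i$, so $r\le q_i$. Thus
\[
\Pr\big\{i\in F\mid F\setminus\{i\}=T\big\}~=~\frac{rz_i}{rz_i+1-z_i}~\le~\e_i
\]
whenever the condition has positive probability. By averaging, $\Pr\{i\in F\mid F\cap[i-1]\}\le\e_i$. Take independent uniform $U_1,\dots,U_n\in[0,1]$. For $i=1,\dots,n$, put $i$ in $F$ if $U_i$ is less than this conditional probability, and put $i$ in $S$ if $U_i<\e_i$.
\end{proof}

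\subsection{Proof of Theorem~\ref{thm:main}}

Let $f(x)=\sum_{c\in C}\varphi(x+c)$. This function depends only on the coset of $x$. The decoder has three steps.

\begin{enumerate}
\item Independently of $E$, it draws $D\in C$ with probability $z^D/w_C(z)$, and then draws $N$ from $\kappa_D$. Let $E'=E+N$. The decoder does not know $E'$, but it knows the coset $E'+C$.
\item It draws $E''$ from the coset $E'+C$, choosing each element $x'$ with probability $\varphi(x')/f(E')$.
\item It returns $\widehat E=E''-N$, which lies in $E+C$.
\end{enumerate}

By Lemma~\ref{lem:square},
\begin{equation}\label{eq:tilt}
\Pr\{E'=x\}~=~\sum_{d\in C}\frac{z^d\,(\mu*\kappa_d)(x)}{w_C(z)}~=~\sum_{d\in C}\frac{\varphi(x)\varphi(x-d)}{w_C(z)}~=~\frac{\varphi(x)f(x)}{w_C(z)}.
\end{equation}
In particular $f(E')>0$ with probability one, so the second step is well defined. The factor $f(x)$ in (\ref{eq:tilt}) cancels the normalization in that step. For $x-x'\in C$ we get
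\[
\Pr\{E'=x,\ E''=x'\}~=~\frac{\varphi(x)\varphi(x')}{w_C(z)}.
\]
The residual error is $R=E-\widehat E=E'-E''$. Therefore, for $c\in C$,
\[
\Pr\{R=c\}~=~\frac{1}{w_C(z)}\sum_x\varphi(x)\varphi(x-c)~=~\frac{z^c}{w_C(z)}.
\]
This is (\ref{eq:law}). The coupling is provided by Lemma~\ref{lem:fk}. \qed

\subsection{Proof of Theorem~\ref{thm:coset}}

We begin with (\ref{eq:chain}). The noise $E$ can be generated by drawing $S\sim\lambda$ and then a uniform element of $G_S$. Revealing $S$ can only help the decoder, which gives the first inequality. The second follows by summing (\ref{eq:law}) over $c\in C\setminus K$.

For the third, note that $|C_T|/|K_T|=|(C_T+K)/K|$ is nondecreasing in $T$. By (\ref{eq:fk}) and Lemma~\ref{lem:fk}, with $F=F(C)$,
\[
\frac{w_K(z)}{w_C(z)}~=~\E\frac{|K_F|}{|C_F|}~\ge~\E_{S\sim\e}\frac{|K_S|}{|C_S|}~=~1-\Pera(\e).
\]
The same monotonicity shows that $\Pera$ is nondecreasing in each erasure probability.

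We turn to (\ref{eq:hell}). Perform the first step of the decoder for the code $K$, so that now $f(s)=\sum_{x\in s}\varphi(x)$ for $s\in G/K$. Let $\xi$ and $\nu$ be the laws of $N+K$ and of $E'+K$. Since $N$ is independent of $E$, we have $\nu(s)=\sum_{t\in G/K}\xi(t)\mu(s-t)$. The Cauchy--Schwarz inequality gives
\[
\sqrt{\nu(s)\,\nu(s+v)}~\ge~\sum_{t\in G/K}\xi(t)\sqrt{\mu(s-t)\,\mu(s+v-t)}.
\]
On the other hand, summing (\ref{eq:tilt}) over a coset shows that $\nu(s)=f(s)^2/w_K(z)$. Summing the last inequality over $s$, we obtain
\[
\sum_s\sqrt{\mu(s)\mu(s+v)}~\le~\sum_s\frac{f(s)f(s+v)}{w_K(z)}~=~\sum_{d\in K+v}\ \sum_{x\in G}\frac{\varphi(x)\varphi(x+d)}{w_K(z)}~=~\frac{w_{K+v}(z)}{w_K(z)}.
\]
Finally, $(K+v)\cap G_T$ is a coset of $K_T$ if $v\in K+G_T$, and is empty otherwise. By (\ref{eq:fk}), the last ratio equals $\Pr\{v\in K+G_F\}$ with $F=F(K)$. This event is increasing in $F$, so Lemma~\ref{lem:fk} completes the proof. \qed

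\section{Remaining proofs}\label{sec:rest}

It is convenient to express $\e_i$ through $t_i=\sqrt{b_i/a_i}$. From (\ref{eq:par}) we have $1-z_i=a_i(1-t_i)^2$ and $1+(q_i-1)z_i=a_i(1+(q_i-1)t_i)^2$. Hence
\begin{equation}\label{eq:eps}
1-\e_i~=~\left(\frac{1-t_i}{1+(q_i-1)t_i}\right)^2,\qquad\text{and in particular}\qquad\e_i\le2q_it_i .
\end{equation}

\subsubsection*{Proof of Corollary~\ref{cor:stab}}

For depolarizing noise $\lambda=4p/3$, so the first inequality in (\ref{eq:chain}) gives $p^*\le3\e^*/4$.

By (\ref{eq:eps}), $\e$ is a continuous and strictly increasing function of $p$. To invert it, put $s=\sqrt{1-\e}$. Then $t=(1-s)/(1+3s)$ and
\[
p~=~\frac{3t^2}{1+3t^2}~=~\frac{3(1-s)^2}{4+12s^2}~=~\frac{3\left(1-\sqrt{1-\e}\right)^2}{16-12\e}.
\]
If $p$ is less than the value of this expression at $\e^*$, then $\e<\e^*$, and $\Perr\le\Pera(\e)\to0$. The leftmost inequality of the corollary follows from $1-\sqrt{1-\e}\ge\e/2$. \qed

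\subsubsection*{Proof of Proposition~\ref{pro:shor}}

Take Shor's code with $m=\lceil\alpha^{-d}\rceil$ blocks of even length $d$, and let $d\to\infty$. A Pauli error lies in $C$ if its $X$-part is constant on each block and its $Z$-part has the same parity on all the blocks. It lies in $K$ if, moreover, this parity is even and the $X$-part is nonzero on an even number of blocks.

If no block is contained in $S$ and some block is disjoint from $S$, then $C_S=K_S$. For $\e<\alpha$ this has probability tending to $1$, because $m\e^d\to0$ and $m(1-\e)^d\to\infty$. For $\e>\alpha$, with probability tending to $1$ some block is contained in $S$, and then $|K_S|/|C_S|\le1/2$. Thus $\e^*=\alpha$.

Now let $p=\alpha^2$. Since $\alpha<1/2$, we have $4ab=\frac43\alpha^2(1-\alpha^2)>\alpha^2$. Call a block \emph{tied} if half of its qubits carry the error $X$ and the others carry no error. This has probability
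\[
\binom{d}{d/2}(ab)^{d/2}~\ge~\frac{(4ab)^{d/2}}{d+1},
\]
so with probability tending to $1$ some block is tied. On this event, multiply the error by $X$ on every qubit of the first tied block. This map is an involution. It preserves the probability and the syndrome of the error, and changes its class modulo $K$. So every decoder fails with probability at least $\frac12-o(1)$. A decoder can always add depolarizing noise, so the same holds for all larger $p$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:general}}

Let $p=\e^2/(5q^2)\le1/20$, and let $\mu=\mu_1\times\dots\times\mu_n$ be the symmetric noise with $b_i/a_i=p/(1-p)$. Then $t_i\le\e/(2q)$, so $\e_i\le\e$ by (\ref{eq:eps}). By Theorem~\ref{thm:coset}, this noise can be decoded with failure probability at most $\Pera(\e)$. It remains to show that the given noise can be converted to $\mu$. Fix a coordinate and drop its index. Note that $b/(a-b)=p/(1-2p)$.

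For the first claim, write the law of the coordinate as $\mu'=(1-p)\delta_0+p\rho$, where $\rho$ is a probability distribution. Its inverse under convolution is
\[
\eta~=~\sum_{k\ge0}\frac{(-p)^k}{(1-p)^{k+1}}\,\rho^{*k}.
\]
The values of $\eta$ sum to $1$, and each is at least $-\sum_{k\text{ odd}}p^k/(1-p)^{k+1}=-p/(1-2p)$. Hence $\xi=b+(a-b)\eta$ is a probability distribution, and $\mu'*\xi=b+(a-b)\delta_0$ is the required symmetric law. The decoder draws $N$ with independent coordinates distributed according to these $\xi$, decodes $E+N$, and subtracts $N$.

For the second claim $q=4$ and $\|\mathcal N-\mathrm{id}\|_\diamond\le2p$. By the Neumann series, $\mathcal N$ has an inverse, which preserves trace and Hermiticity and satisfies $\|\mathcal N^{-1}-\mathrm{id}\|_\diamond\le2p/(1-2p)$. Let $\mathcal J$ denote the Choi matrix, normalized to have trace $1$ for channels. The Hermitian matrix $\mathcal J(\mathcal N^{-1})-\mathcal J(\mathrm{id})$ has trace zero and trace norm at most $2p/(1-2p)$. Its eigenvalues are therefore at least $-p/(1-2p)$. Define
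\[
\mathcal M(\varrho)~=~(a-b)\,\mathcal N^{-1}(\varrho)+2b\,\mathrm{tr}(\varrho)\,I .
\]
This map preserves trace, and $\mathcal J(\mathcal M)=(a-b)\mathcal J(\mathcal N^{-1})+bI\succeq0$. So $\mathcal M$ is a channel, and $\mathcal M\circ\mathcal N$ is the depolarizing channel with parameters $a,b$. The recovery applies these channels to the qubits, measures the syndrome, and decodes. Whenever $R\in K$ the encoded state is restored exactly. \qed

\subsubsection*{Proof of Corollary~\ref{cor:toric}}

Let $k(T)$ be the number of connected components of the spanning subgraph with edge set $T$. Then $|C_T|=2^{|T|-L^2+k(T)}$. So $F=F(C)$ has the random-cluster distribution on the torus with cluster weight $2$ and edge parameter $\e=2z/(1+z)$, where $z=2\sqrt{p(1-p)}$. The assumption on $p$ says that $z<\sqrt2-1$, or equivalently $\e<\sqrt2/(1+\sqrt2)$.

We use two known facts about this model on $\Z^2$. Its critical edge parameter is $\sqrt2/(1+\sqrt2)$ \cite{BD}. Below the critical parameter there is $c>0$ such that, in a ball of radius $r$ with wired boundary conditions, the center is connected to the boundary with probability at most $e^{-cr}$ \cite[Theorem 1.2]{DRT}.

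Let $r=\lfloor L/2\rfloor-1$. Every cycle inside a ball of radius $r$ is a sum of faces. So if $C_F\ne K_F$, then some vertex is connected in $F$ to the boundary of the ball of radius $r$ around it. Given the edges outside this ball, the edges inside are stochastically dominated by the wired measure \cite{Gr}. Hence
\[
\Perr~\le~1-\E\frac{|K_F|}{|C_F|}~\le~\Pr\{C_F\ne K_F\}~\le~L^2e^{-cr}. \qed
\]

\subsubsection*{Proof of Corollary~\ref{cor:bit}}

The first inequality holds because the binary entropy function is at most $2\sqrt{x(1-x)}$.

Let $K=\ker u$ and choose $v\in C\setminus K$. The bit $u(X)$ is not determined by $X_{[n]\setminus S}$ exactly when $v\in K+G_S$. Suppose first that coordinate $i$ passes through a binary symmetric channel with Bhattacharyya parameter $z_i$. The two output laws of $W_u$ are $\mu(y+K)/|K|$ and $\mu(y+v+K)/|K|$. So $Z(W_u)$ is the left-hand side of (\ref{eq:hell}), and the claim holds with $\e_i=2z_i/(1+z_i)$.

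A general symmetric channel is equivalent to a binary symmetric channel whose crossover probability is random, independent of the input, and revealed to the receiver. Here $\E z_i=Z(W)$, and $Z(W_u)$ is the average of its values for fixed $z_1,\dots,z_n$. The function $\Pr_{S\sim\e}\{v\in K+G_S\}$ is multilinear and nondecreasing in $\e_1,\dots,\e_n$. These variables are independent, and $\E\e_i\le2Z(W)/(1+Z(W))$ by concavity. Averaging proves the claim. \qed

\subsubsection*{Proof of Corollary~\ref{cor:nish}}

If $A=\emptyset$, all the quantities equal $1$. If $A$ is not a sum of sets $B_i$, then some set of spin flips preserves every $\sigma_{B_i}$ and reverses $\sigma_A$, and all the quantities vanish.

Otherwise, define $x(\sigma)\in\F_2^n$ by $(-1)^{x_i}=\sigma_{B_i}$. These vectors form a linear code $C$, and $\sigma_A=(-1)^{u(x)}$ for a nonzero linear function $u$ on $C$. Let $K=\ker u$ and $v\in C\setminus K$. The coordinates in $T$ determine $u$ exactly when $A$ is a sum of sets $B_i$ with $i\in T$. Hence $\Pr_{S\sim1-r}\{v\in K+G_S\}=1-\theta_A(r)$.

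Write $J_i=(-1)^{E_i}$. Then $E$ is binary symmetric noise with
\[
1-\lambda=\tanh\beta,\qquad z=1/\cosh\beta,\qquad 1-\e=\tanh^2(\beta/2).
\]
The weight of $\sigma$ is proportional to $\mu(E+x(\sigma))$. So, with $s=E+K$,
\[
\langle\sigma_A\rangle_{\beta,J}~=~\frac{\mu(s)-\mu(s+v)}{\mu(s)+\mu(s+v)}.
\]
Pairing the coset $s$ with $s+v$, and then applying (\ref{eq:hell}), we get
\[
\E_J\langle\sigma_A\rangle_{\beta,J}=\frac12\sum_s\frac{(\mu(s)-\mu(s+v))^2}{\mu(s)+\mu(s+v)}\ge\frac12\sum_s\Big(\sqrt{\mu(s)}-\sqrt{\mu(s+v)}\Big)^2\ge1-\frac{w_{K+v}(z)}{w_K(z)}.
\]
By the second inequality in (\ref{eq:hell}), the last expression is at least $\theta_A(1-\e)\ge0$. It is therefore also at least
\[
\frac{w_K(z)-w_{K+v}(z)}{w_K(z)+w_{K+v}(z)}~=~\langle\sigma_A\rangle_\gamma,\qquad\text{where }e^{-2\gamma}=z .
\]
This proves the lower bound. For the upper bound, the first inequality in (\ref{eq:chain}) gives
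\[
\E_J\big|\langle\sigma_A\rangle_{\beta,J}\big|~=~1-2\Perr~\le~1-2\Pera(\lambda)~=~\theta_A(1-\lambda). \qed
\]

\subsubsection*{Proof of Corollary~\ref{cor:graphs}}

Apply Corollary~\ref{cor:nish} with $V=\Lambda$ and $A=\{o\}$, taking one set $B_i=e\cap\Lambda$ for each edge $e$ which meets $\Lambda$. Then $\theta_A(r)$ is the probability that $o$ is connected to the complement of $\Lambda$ in bond percolation with parameter $r$. Its infimum over $\Lambda$ is the probability that the cluster of $o$ is infinite. This is positive for $r>p_c$ and zero for $r<p_c$. \qed

\end{document}
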